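# Provably Compact Graph Neighborhood Sketching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The all-distances sketches (ADSs) of a graph with $n$ vertices and $m$ edges occupy $O(nk\log n)$ words, where $k$ controls estimation accuracy. The sketch retrieval shortcuts (SRSs) of Akiba and Yano are much smaller in experiments. However, they have the same worst-case size, and their retrieval time is $O(k^2\log^2 n\log(k\log n))$.

We introduce *linked sketches*, which improve both bounds. On every directed graph with positive edge lengths, with high probability, they occupy $O(\min\{m+nk\log(2+m/n),\ nk\log n\})$ words and return any ADS exactly in $O(k\log^2 n)$ time, without access to the graph. The size is $O(nk)$ when $m=O(n)$, and is linear in the size of the graph when $k$ is constant. For $m=O(n)$, another setting retains the $O(k\log n)$ retrieval time of plain ADSs while lowering their space bound by a factor of $\log\log n$.

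We also prove two lower bounds. The first size bound is optimal among all representations when $k\le n^{1-\Omega(1)}$ and $m\ge 2nk\log(2k)$. For sparse graphs and polylogarithmic $k$, the second is optimal among representations that obtain each distance as a sum of $O(1)$ stored distances.

**Keywords:** Graphs; All-distances sketches; Compressed data structures

## 1. INTRODUCTION

Neighborhood sizes, closeness centralities and closeness similarities all depend on the distances from a vertex to the rest of a graph. One search per query is too expensive on a large network, so these quantities are commonly estimated from precomputed samples.

The *all-distances sketch* (ADS) of Cohen [5, 6, 7] is such a sample. It keeps $O(k\log n)$ vertex–distance pairs per vertex and supports estimators with provable accuracy. Its cost is storage: the $O(nk\log n)$ words needed for all vertices can greatly exceed the size of the graph.

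Akiba and Yano [1] proposed to store only some of the pairs, called *sketch retrieval shortcuts* (SRSs), and to recover an ADS on demand. They observed savings of about an order of magnitude on real networks. Their guarantees are an expected size of $O(nk\log n)$ and an expected retrieval time of $O(k^2\log^2 n\log(k\log n))$ [1, Lemmas 4.3–4.5]. They note that the size bound is attained on cliques. Appendix A shows that it is attained even on weighted planar graphs.

We know of no earlier representation that lowers this worst-case size on arbitrary sparse graphs while retrieving exact ADSs in time polynomial in $k$ and $\log n$. Compression has been studied for the related hub labels, by sharing subtrees of labels [8] and by encoding distance differences in unweighted graphs [10]. Those works do not give such a bound for ADSs.

### 1.1 Contributions

Let $|\mathcal B|$ be the total number of SRS entries, and put
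$$m^*=\min\{m,|\mathcal B|\},\qquad \lambda=\log(2+m^*/n).$$
We work on a word RAM in which a distance fits in $O(1)$ words.

**Theorem 1.1:** *Let $G$ be a directed graph with positive edge lengths, and let $1\le k\le n$. With probability at least $1-n^{-4}$ over the ranks, the following data structures exist. Each returns the exact ADS of any vertex, in rank order, without access to $G$.*

*(a) One occupies $O(m^*+nk\lambda)$ words and has retrieval time $O(k\log^2 n/\lambda)$. Its size is both $O(m^*+nk\log(2k))$ and $O(nk\log n)$.*

*(b) For fixed $\varepsilon\in(0,1]$ and each integer $1\le t\le(\log n)^{1-\varepsilon}$, one has retrieval time $O(tk\log n)$ and occupies*
$$O\!\left(m^*+\frac{nk\lambda\log n}{t\log\log n}\right)\text{ words.}$$

Table 1 compares the bounds on sparse graphs. The retrieved sketches are the original ones, so every ADS estimator keeps its accuracy.

**Table 1: Bounds for $m=O(n)$.**

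| Representation | Words | Retrieval time |
|---|---|---|
| Plain ADSs [6] | $O(nk\log n)$ | $O(k\log n)$ |
| SRSs [1] | $O(nk\log n)$ | $O(k^2\log^2 n\log(k\log n))$ |
| Theorem 1.1(a) | $O(nk)$ | $O(k\log^2 n)$ |
| Theorem 1.1(b), $t=1$ | $O(nk\log n/\log\log n)$ | $O(k\log n)$ |

We prove three further results.

- **Construction.** With $m$ in place of $m^*$, both structures can be built in $O(k\log n\,(m+n\log n))$ time, with high probability, and the working space obeys the same bound as the output. The direct SRS algorithm of [1] has the diameter as a factor in its running time and is designed for unit or small integer lengths.
- **Optimal size.** For $k\le n^{1-\Omega(1)}$ and $m\ge2n$, every representation needs $\Omega(\min\{m,nk\log n\})$ words on some unweighted undirected graph. This matches part (a) when $m\ge 2nk\log(2k)$, and for all $m\ge 2n$ when $k$ is constant.
- **Optimal trade-off.** For $m=O(n)$ and polylogarithmic $k$, part (b) is optimal among representations that obtain each distance as a sum of $O(t)$ stored distances.

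These guarantees are asymptotic, and we report no experiments. On instances where $|\mathcal B|$ is well below $nk\log(2k)$, SRSs can still be the smaller structure.

**Organization.** Section 2 fixes the model, and Section 3 establishes two properties of ADSs. Section 4 defines linked sketches and proves Theorem 1.1. Section 5 gives the construction, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ be a simple directed graph with $V=\{1,\dots,n\}$ and $n\ge4$. An undirected edge counts as two directed edges. We write $d(u,v)$ for distance and, when it is finite, put
$$P(u,v)=\{x: d(u,x)+d(x,v)=d(u,v)\}.$$
As in [1], ties are broken by vertex ID. The *key* of $v$ at $u$ is $(d(u,v),v)$, and the *order of $u$* sorts the vertices lexicographically by these keys. Logarithms are binary.

### 2.2 Model of Computation

Words have $\Theta(\log n)$ bits. Edge lengths are positive integers, and each finite distance fits in $O(1)$ words. We use two standard tools.

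First, the Elias gamma code represents an integer $j\ge1$ in at most $1+2\log j$ bits. For $j\le n$, it is decoded in constant time using a table of $O(n)$ words.

Second, for a bit vector $U$, let $\mathrm{sel}_U(j)$ be the position of its $j$-th one. A vector of length $L$, where $n\le L\le n^{O(1)}$, can be preprocessed in $O(L)$ time and $O(L)$ bits so that $\mathrm{sel}_U$ takes constant time [4].

## 3. ALL-DISTANCES SKETCHES

### 3.1 Definitions

Each vertex receives an independent uniform *rank* in $[0,1]$. Let $v_1,\dots,v_n$ be the vertices in increasing order of rank.

**Definition 3.1** (ADS [6])**:** *A vertex $v$ belongs to $\mathcal A(u)$ if $d(u,v)<\infty$ and fewer than $k$ vertices of smaller rank precede $v$ in the order of $u$. The ADS of $u$ lists these vertices with their distances from $u$.*

We call $(u,v)$ an *entry* if $v\in\mathcal A(u)$. The *cluster* of $v$ is $C(v)=\{u:v\in\mathcal A(u)\}$.

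The SRSs of [1] can be defined by induction on distance. We have $v\in\mathcal B(u)$ if $v\in\mathcal A(u)\setminus\{u\}$ and no $w\in(P(u,v)\cap\mathcal A(u))\setminus\{u,v\}$ has $v\in\mathcal B(w)$. The *SRS graph* has an edge from $u$ to each member of $\mathcal B(u)$.

The next property is well known. It underlies the pruned construction of ADSs [5, 7] and the cluster trees of Thorup and Zwick [14].

**Lemma 3.2:** *If $v\in\mathcal A(u)$ and $x\in P(u,v)$, then $v\in\mathcal A(x)$.*

*Proof.* If $w$ precedes $v$ in the order of $x$, then
$$(d(u,w),w)\le(d(u,x)+d(x,w),w)<(d(u,v),v).$$
Thus $w$ also precedes $v$ in the order of $u$. □

### 3.2 Phases

Put $p_i=\min\{1,k/i\}$, and assign $v_i$ to *phase* $\lceil p_1+\dots+p_i\rceil$. There are $M=O(k\log n)$ phases. Each is an interval of the rank order over which the $p_i$ sum to at most 2. Let $a_b(u)$ be the number of vertices of phase $b$ in $\mathcal A(u)$.

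**Lemma 3.3:** *There is a number $K=O(k\log n)$ such that, with probability at least $1-n^{-4}$, every vertex $u$ satisfies*
$$\sum_{b=1}^M a_b(u)\log(1+a_b(u))\le K.\tag{1}$$

*Proof.* Fix $u$. Let $X_i$ indicate that $v_i$ is among the first $k$ of $v_1,\dots,v_i$ in the order of $u$. The successive relative positions in a uniform permutation are independent and uniform. Hence the $X_i$ are independent, with means $p_i$.

Let $Y_b$ be the sum of the $X_i$ over phase $b$. Then $a_b(u)\le Y_b$, and a union bound over sets of $y$ indices gives $\Pr[Y_b=y]\le2^y/y!$. Therefore
$$\mathbb E\big[(1+Y_b)^{Y_b/2}\big]\le c_0:=\sum_{y\ge0}\frac{2^y(1+y)^{y/2}}{y!}<\infty.$$
For $Z=\sum_bY_b\log(1+Y_b)$, independence gives $\mathbb E[2^{Z/2}]\le c_0^M$. Set $K=2M\log c_0+10\log n$. By Markov's inequality, $\Pr[Z>K]\le n^{-5}$. A union bound over $u$ completes the proof. □

We call the ranks *regular* if (1) holds for every $u$. In that case $|\mathcal A(u)|\le K$ for every $u$. Our upper bounds use no other randomness.

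## 4. LINKED SKETCHES

### 4.1 Underlying Idea

An SRS either stores an entry in full or omits it, so retrieval has to search for the omitted entries. We spend a few bits on every entry and avoid the search.

By Lemma 3.2, an entry $(u,v)$ reappears as $(x,v)$ at each vertex $x$ of a shortest path to $v$. It can therefore be replaced by a reference to $(x,v)$. A small set of entries is stored in full, so that every chain of references ends soon. Short references leading to sampled explicit values are a familiar device in range searching [3] and compressed text indexing [9].

A reference must specify both $x$ and the position of $v$ in $\mathcal A(x)$. A plain position costs about $\log(k\log n)$ bits. However, the phase of $v$ is the same throughout the chain, so its position *within that phase* suffices. We show that these positions are cheap in total, however the references are chosen.

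### 4.2 Definition and Properties

**Definition 4.1:** *A* link assignment *either declares each entry $(u,v)$ an* anchor, *or links it to an entry $(x,v)$ with $x\in P(u,v)\setminus\{u\}$. In the latter case, $x$ is a* target *of $u$.*

The distance to $v$ decreases along a link, so every chain of links ends at an anchor. The *depth* is the largest number of links in a chain. Let $\Gamma(u)$ be the set of targets of $u$, let $g=\sum_u|\Gamma(u)|$, and let $\alpha$ be the number of anchors.

The *linked sketch* of an assignment has three parts.

1. **Targets.** Each $u$ has an array of the pairs $(x,d(u,x))$ for $x\in\Gamma(u)$. The index of $x$ in this array is its *port* at $u$.
2. **Records.** The *slot* of $(u,v)$ is the position of $v$, by rank, among the members of $\mathcal A(u)$ in the same phase. An anchor's record holds a flag, $v$ and $d(u,v)$. The record of an entry linked to $(x,v)$ holds a flag and the gamma codes of the port of $x$ and the slot of $(x,v)$. Records are concatenated into a string $S$, ordered by phase, then by $u$, then by slot.
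3. **Directory.** A bit vector $W$ of length $|S|$ marks the start of each record. A bit vector $U$ contains, for each pair $(b,u)$ in the same order, a one followed by $a_b(u)$ zeros. It ends with an extra one. Both vectors support $\mathrm{sel}$.

For $z=(b-1)n+u$, we have $a_b(u)=\mathrm{sel}_U(z+1)-\mathrm{sel}_U(z)-1$. The record of $u$ in phase $b$ and slot $s$, denoted $\mathrm{Rec}(b,u,s)$, starts at position
$$\mathrm{sel}_W(\mathrm{sel}_U(z)-z+s)$$
of $S$. Both are thus available in constant time.

**Lemma 4.2** (Size)**:** *For regular ranks, the linked sketch of any link assignment occupies $O(g+\alpha+nk\log(2+g/n))$ words.*

*Proof.* The target arrays and anchor records take $O(n+g+\alpha)$ words. The vector $U$ has at most $nM+nK+1$ bits, which is $O(nk)$ words. The vector $W$ costs $O(|S|)$ bits. It remains to bound the records of linked entries.

Fix $u$ with $h=|\Gamma(u)|\ge1$, and put $T_b=\sum_{x\in\Gamma(u)}a_b(x)$. A link of $u$ in phase $b$ names a port at most $h$ and a slot at most $T_b$. Its record therefore has $O(1+\log h+\log(1+T_b))$ bits.

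If $a=a_b(u)\ge1$, then $1+T_b\le ah\,(1+T_b/(ah))$. Since $\log(1+y)\le2y$ for $y\ge0$,
$$a\log(1+T_b)\le a\log a+a\log h+2T_b/h.$$
Sum over the phases. The first terms contribute at most $K$ by (1), and the second at most $K\log h$. The third contribute at most
$$\frac2h\sum_{x\in\Gamma(u)}|\mathcal A(x)|\le2K.$$
The links of $u$ thus take $O(K\log(2+h))$ bits. By concavity, all links together take $O(nK\log(2+g/n))$ bits, which is $O(nk\log(2+g/n))$ words. □

### 4.3 Retrieving an ADS

**Algorithm 1: Retrieving the ADS of $u$.**

```
1  for b = 1, ..., M and s = 1, ..., a_b(u) do
2      (x, j, dist) ← (u, s, 0)
3      while Rec(b, x, j) is a link (port, slot) do
4          (y, len) ← element number port of the target array of x
5          (x, j, dist) ← (y, slot, dist + len)
6      (v, rest) ← contents of the anchor Rec(b, x, j)
7      output (v, dist + rest)
```

**Lemma 4.3:** *Algorithm 1 outputs the ADS of $u$ in rank order. For regular ranks and depth $\tau$, it takes $O((\tau+1)k\log n)$ time and $O(1)$ words of working space.*

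*Proof.* Let $(u,v)$ be the entry in phase $b$ and slot $s$. At each test in Line 3, $\mathrm{Rec}(b,x,j)$ is the record of $(x,v)$, and $\mathit{dist}+d(x,v)=d(u,v)$. This holds initially. It is preserved because a link keeps $v$, and hence its phase, and moves to some $y\in P(x,v)$. Line 7 therefore outputs $(v,d(u,v))$.

Each step takes constant time, so the total is $O(M+(\tau+1)|\mathcal A(u)|)$. □

If distance order is wanted, sorting adds $O(k\log n\log(k\log n))$ time, which is $O(k\log^2n)$.

### 4.4 Choosing the Links

We need few targets, few anchors and small depth at the same time. The anchors come from a standard greedy partition of a tree.

**Lemma 4.4:** *Consider a rooted tree with positive edge costs of total $\Lambda$, and let $h>0$. In linear time one can mark the root and at most $\Lambda/h$ other nodes so that every unmarked node has a marked ancestor within cost $h$.*

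*Proof.* Process the nonroot nodes from the bottom up. Let $f(x)$ be the cost of the parent edge of $x$ plus the largest $f(y)$ over its unmarked children $y$, taking this maximum to be zero if there are none. Mark $x$ if $f(x)>h$.

For an unmarked node, let $z$ be the last unmarked node on its path to its nearest marked ancestor. That path costs at most $f(z)\le h$.

For a marked nonroot node $x$, the path realizing $f(x)$ costs more than $h$. It consists of the parent edges of $x$ and of unmarked nodes whose nearest marked ancestor is $x$. These paths are edge-disjoint, which bounds their number. □

Call a directed graph $H$ on $V$ a *base graph* if, for each entry $(u,v)$ with $u\ne v$, some out-neighbor of $u$ in $H$ lies in $P(u,v)\setminus\{u\}$.

Clearly $G$ is a base graph. So is the SRS graph, by induction on distance. Indeed, either $v\in\mathcal B(u)$, or there is an entry $(u,w)$ with $w\in P(u,v)\setminus\{u,v\}$, in which case $P(u,w)\subseteq P(u,v)$.

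**Lemma 4.5:** *Let $H$ be a base graph with $m_H$ edges, and put $\lambda_H=\log(2+m_H/n)$. For regular ranks and all integers $t,\beta\ge1$, there is a linked sketch of depth less than $2t$ and size*
$$O\!\left(m_H+n2^\beta+nk(\lambda_H+\beta)+\frac{nk\lambda_H\log n}{t\beta}\right)\text{ words.}\tag{2}$$

*Proof.* For each $u\in C(v)\setminus\{v\}$, choose as its parent an out-neighbor in $H$ that lies in $P(u,v)\setminus\{u\}$. By Lemma 3.2, this defines a tree on $C(v)$ rooted at $v$. By the triangle inequality, every ancestor of $u$ lies in $P(u,v)$.

Give each edge of $H$ leaving $u$ the *cost* $c(u)=\lceil\log(1+\deg u)\rceil$, where $\deg$ is the out-degree in $H$. By concavity, the total cost of all the trees is at most
$$\sum_u|\mathcal A(u)|\,c(u)\le2nK\lambda_H.$$

*Anchors.* Apply Lemma 4.4 to each tree with $h=t\beta$, and make the marked entries anchors. Then $\alpha\le n+2nK\lambda_H/(t\beta)$.

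*Links.* For an unmarked $u$, consider the tree path to its nearest marked ancestor. If $c(u)>\beta$, link to the parent. Otherwise, link to the last vertex of this path that is within cost $\beta$ of $u$.

Any two consecutive links cover cost greater than $\beta$, by the choice of the first. A chain covers cost at most $t\beta$, so it has fewer than $2t$ links.

*Targets.* Encode a walk in $H$ from $u$ by concatenating the numbers of its edges, using $c(x)$ bits for an edge leaving $x$. This encoding is injective, and its length equals the cost of the walk. Thus fewer than $2^{\beta+1}$ walks from $u$ have cost at most $\beta$.

Consequently $g\le m_H+n2^{\beta+1}$, and $\log(2+g/n)\le\lambda_H+\beta+1$. Lemma 4.2 now gives (2). □

*Proof of Theorem 1.1.* Assume regular ranks. Take for $H$ whichever of $G$ and the SRS graph has fewer edges, so that $m_H=m^*$. The retrieval times below follow from Lemma 4.3.

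For (a), choose $\beta=\lceil\lambda\rceil$ and $t=\lceil(\log n)/\lambda\rceil$. Since $\lambda=O(\log n)$, we have $t=O((\log n)/\lambda)$. Also $n2^\beta=O(n+m^*)$, so (2) is $O(m^*+nk\lambda)$. This is $O(nk\log n)$ because $m^*\le nK$. It is also $O(m^*+nk\log(2k))$ because
$$nk\lambda\le nk\log(2k)+nk\log\Big(1+\frac{m^*}{2nk}\Big)\le nk\log(2k)+m^*.$$

For (b), choose $\beta=\lceil(\varepsilon/2)\log\log n\rceil$. The last term of (2) has the claimed order and is $\Omega(nk\lambda(\log n)^\varepsilon/\log\log n)$. It therefore absorbs both $n2^\beta=O(n(\log n)^{\varepsilon/2})$ and $nk(\lambda+\beta)$. □

Retrieval is correct for irregular ranks too, and then both the size and the retrieval time are $O(n^2)$. Hence the bounds with $m$ in place of $m^*$ also hold in expectation.

## 5. DIRECT CONSTRUCTION

Computing all ADSs before compressing them would lose the space saving. The pruned searches of [5, 7] produce one cluster at a time in rank order, which lets us write the records as the clusters appear.

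**Theorem 5.1:** *For regular ranks, $H=G$ and $\beta=O(\log n)$, the linked sketch of Lemma 4.5 can be built in $O(k\log n\,(m+n\log n))$ time. The working space is $O(m+nk)$ words plus a constant times the output size.*

*Proof.* Process $v=v_1,\dots,v_n$. Each vertex $u$ keeps a max-heap of the $k$ smallest finite keys, at $u$, of the vertices processed so far. The heaps take $O(nk)$ words.

*Finding a cluster.* Run Dijkstra's algorithm from $v$ on the reversed graph. Accept a tentative distance $\Delta$ for $u$ only if the heap of $u$ has fewer than $k$ keys or $(\Delta,v)$ is below its maximum.

Tentative distances are at least the true ones, so no vertex outside $C(v)$ is accepted. The true distance of a member is always accepted, and by Lemma 3.2 its shortest paths to $v$ stay in $C(v)$. The search therefore finds $C(v)$, its distances to $v$, and a shortest-path tree. We then update the heaps of the members.

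With a Fibonacci heap for the search, each $u\in C(v)$ costs $O(\operatorname{indeg}u+\log n)$. Each vertex belongs to at most $K$ clusters, so the total is $O(K(m+n\log n))$.

*Writing its records.* Each vertex counts its entries in the current phase. Incrementing these counters over $C(v)$ gives all the new slots. Mark the tree by Lemma 4.4. For each unmarked $u$, find its target $x$ by following $O(\beta)$ parent edges, and compute $d(u,x)=d(u,v)-d(x,v)$.

A balanced search tree at $u$ returns the port of $x$, assigning the next free port if $x$ is new. These trees take $O(n+g)$ words in total. Append each record to a bit buffer at $u$, kept as a linked list of words. This costs $O(\log n)$ time per entry and wastes $O(1)$ words per vertex.

*Finishing.* At the end of each phase, flush the buffers in vertex order, extend $S$, $U$ and $W$, and reset the counters. After the last phase, build the target arrays and the select structures. Since $|S|=O(nK\log n)$, these steps take $O(nM+nK\log n)$ time and respect the space bound. □

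## 6. LOWER BOUNDS

Both lower bounds use the following observation.

**Lemma 6.1:** *Let $\emptyset\ne Y\subseteq Z\subseteq V$ be fixed sets with $|Z|\le2k|Y|$. With probability at least $1/3$, some vertex of $Y$ has fewer than $k$ vertices of smaller rank in $Z$.*

*Proof.* This is certain if $|Z|\le k$. Otherwise the $k$ lowest-ranked vertices form a uniform $k$-subset of $Z$. They miss $Y$ with probability at most $(1-\frac1{2k})^k\le e^{-1/2}<2/3$. □

### 6.1 Size of Any Representation

A *representation* maps a graph and its ranks to a bit string from which all ADSs can be recovered. The decoder receives $n$, $k$ and the ranks for free and may take unlimited time. Any part of the graph that it reads counts toward the string.

**Theorem 6.2:** *Fix $\delta\in(0,1)$. For large $n$, $k\le n^{1-\delta}$ and $m\ge2n$, every representation has expected length $\Omega(\min\{m,nk\log n\}\log n)$ bits on some unweighted undirected graph with $n$ vertices and at most $m$ edges.*

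*Proof.* Put $L=\lfloor(\delta/3)\log n\rfloor$ and $J=\min\{\lfloor m/n\rfloor-1,\ kL\}$. Create $J$ groups of $2^L$ *hubs*, and give group $i$ the *level* $\lceil i/k\rceil\le L$. Attach $L2^j$ private leaves to each hub of level $j$. The hubs and leaves number at most $2kL^24^L\le n/2$.

Add $Q=\lfloor n/2\rfloor$ *query vertices*, and pad with isolated vertices. Give the leaves the smallest IDs, in order of level. Join each query vertex to one hub in each group, chosen uniformly and independently of everything else. There are at most $n(J+1)\le m$ directed edges, and the choices have entropy $QJL$.

Fix the choices, a query vertex $u$, and one of its hubs, of level $j$. Let $Y$ be that hub's leaves. Let $Z$ consist of $u$, all its hubs, and the leaves of those of its hubs that have level at most $j$. Then $Z$ is an initial segment of the order of $u$, and
$$|Z|\le1+kL+kL(2^{j+1}-2)\le2k|Y|.$$
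By Lemma 6.1, $\mathcal A(u)$ contains a vertex of $Y$ with probability at least $1/3$. Such a leaf, listed at distance 2, reveals the choice of $u$ in that group.

Let $X$ be the representation. Encode all the choices by writing $X$ in self-delimiting form, with $2|X|+2$ bits, followed by $L$ bits for each unrevealed choice in a fixed order. For each rank assignment this is a prefix-free code. The choices are independent of the ranks, so
$$QJL\le2\,\mathbb E|X|+2+\tfrac23QJL.$$
Thus $\mathbb E|X|\ge QJL/6-1$. Since $J=\Omega(\min\{m/n,k\log n\})$, some graph in the family has the claimed expected length. □

### 6.2 Number of Stored Distances

A set $F$ of ordered pairs is a *$t$-hop cover* if every entry $(u,v)$ admits a sequence $u=x_0,\dots,x_h=v$ with $h\le t$, consecutive pairs in $E\cup F$, and $\sum_i d(x_{i-1},x_i)=d(u,v)$. The set may depend on the ranks. The targets and anchors in Lemma 4.5 form a $2t$-hop cover.

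A hop cover is an exact hopset restricted to the ADS pairs. Lower bounds are known for general exact hopsets [2] and for approximate oracles with few hops on sparse graphs [13], but they concern other sets of pairs. Our graph uses the alternating coordinates and long-shortcut counting of Hesse [11] and Huang and Pettie [12]. We add terminals that force its critical paths to serve ADS entries.

**Theorem 6.3:** *Fix $\gamma\ge0$. For large $n$ and $k\le(\log n)^\gamma$, there is a weighted directed graph with $n$ vertices and at most $2n$ edges such that, for every integer $1\le t\le\log n$, the smallest $t$-hop cover has expected size*
$$\Omega\!\left(\frac{nk\log n}{t\log\log n}\right).$$

*Proof.* Put $L=\lfloor(\log n)/4\rfloor$, and let $\sigma=2^D$ be the largest power of two not exceeding $kL$. Thus $\sigma=\Theta(k\log n)$ and $D=\Theta(\log\log n)$. Put $R=k\lceil\log n\rceil$ and $q=R(D+1)$.

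*The graph.* A *block* has vertices $(i,y)$, with *layer* $0\le i\le RD$ and $y\in\{0,\dots,q-1\}^D$. For $i<RD$, let $c=1+(i\bmod D)$, and let $e_c$ be the $c$-th unit vector. There are unit edges from $(i,y)$ to $(i+1,y)$ and, if it exists, to $(i+1,y+e_c)$. A block has $N=(RD+1)q^D=n^{o(1)}$ vertices. Take $\lfloor n/(2N)\rfloor$ disjoint blocks.

Add a *terminal* $z_s$ for each $s\in\{0,1\}^D$. Assign levels $j(s)\in\{1,\dots,L\}$, with at most $k$ terminals per level. Give $z_s$ unit edges to $N2^{j(s)}$ private leaves. From each vertex $(RD,y)$ of each block, add an edge to $z_s$ of length $j(s)(Dq+1)+f_s(y)$, where
$$f_s(y)=\sum_{c:\,s_c=0}y_c+\sum_{c:\,s_c=1}(q-1-y_c).$$
There are $n^{1/4+o(1)}$ terminals and leaves, so we can pad to $n$ vertices. At most $2N+\sigma q^D\le3N$ edges leave the vertices of a block. The graph therefore has at most $2n$ edges.

*The entries.* We have $0\le f_s<Dq$. Hence the order of a block vertex begins with the reachable vertices of its block, and continues with the terminals and leaves by increasing level.

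Fix a block and a terminal $z_s$ of level $j$. Let $Y$ be the leaves of $z_s$. Let $Z$ consist of the block and all terminals and leaves of level at most $j$. Since $j\le N$,
$$|Z|\le N+kj+kN(2^{j+1}-2)\le2k|Y|.$$
By Lemma 6.1, with probability at least $1/3$, one leaf of $z_s$ belongs to $\mathcal A(u)$ for every $u$ in the block. In that event, call $s$ *active* for the block.

*The critical paths.* For each block, each $s$, and each $y\in\{0,\dots,RD-1\}^D$, define a *line*. It runs from $(0,y)$ to the last layer, incrementing the current coordinate $c$ exactly when $s_c=1$. Each coordinate grows by at most $R$, so the line stays in the block. Distinct lines with the same $s$ are vertex-disjoint.

An increment of coordinate $c$ decreases $f_s$ if $s_c=1$ and increases it otherwise. Hence, from any vertex of the line, the unique shortest path to a leaf of $z_s$ follows the line and then passes through $z_s$.

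Call a pair $(x,x')$ *long* for a line if $x$ lies on it and either $x'$ lies on it at least $D$ layers later, or $x'$ is $z_s$ or one of its leaves. A pair is long for at most one line. Indeed, in the first case the coordinates that increase determine $s$, and in the second case $x'$ does. Then $x$ determines the line.

*Counting.* Let $F$ be a $t$-hop cover, and take a line whose $s$ is active. For each $0\le i<\lfloor R/t\rfloor$, consider the vertex $u$ of the line in layer $itD$ and a leaf of $z_s$ in $\mathcal A(u)$. The sequence for this entry lies, in order, on the unique shortest path. It leaves the block, so it contains a long pair.

Fewer than $t$ pairs precede the first long pair, and each advances fewer than $D$ layers. That long pair therefore starts in a layer in $[itD,(i+1)tD)$. It is not an edge of the graph, because $D\ge2$ and it starts before the last layer. Thus $F$ contains at least $\lfloor R/t\rfloor\ge R/(2t)$ pairs that are long for this line.

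Each block has $(RD)^D\ge q^D/e\ge N/(2eRD)$ lines for each $s$. The expected minimum of $|F|$ is therefore at least
$$\frac13\left\lfloor\frac n{2N}\right\rfloor\sigma\cdot\frac N{2eRD}\cdot\frac R{2t}=\Omega\!\left(\frac{n\sigma}{tD}\right).\qquad\square$$

This matches Theorem 1.1(b) for sparse graphs and polylogarithmic $k$. For constant $k$, it also shows that $O(n)$ stored distances force $\Omega(\log n/\log\log n)$ hops for some entries, whereas part (a) uses $O(\log n)$. It does not bound the retrieval time of arbitrary data structures.

## 7. CONCLUSIONS

Linked sketches replace most ADS entries by short references along shortest paths. On sparse graphs, they reduce the worst-case size of ADSs and SRSs from $O(nk\log n)$ to $O(nk)$ words. On all graphs, they improve the SRS retrieval bound by a factor of $\Omega(k\log(k\log n))$, and they can be built directly with arbitrary word-sized edge lengths.

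Two questions remain open. The first is the optimal size with fast retrieval when $k$ grows and $m=o(nk\log k)$. The second is whether a representation that does more than add stored distances can achieve $O(nk)$ words and $O(k\log n)$ retrieval time on all sparse graphs.

## APPENDIX

## A. SRSs ON SPARSE GRAPHS

The size bound of Theorem 1.1(a) cannot be obtained by a sharper analysis of SRSs.

**Lemma A.1:** *Fix $\delta\in(0,1)$. For large $n$ and $k\le n^{1-\delta}$, there is a weighted undirected planar graph with $m<4n$ and $\mathbb E|\mathcal B|=\Omega(nk\log n)$. This remains true if entries that are edges of the graph are omitted, as in [1, Section 7.1].*

*Proof.* Take $\lfloor(n-1)/(2k)\rfloor$ disjoint paths, each with $2k$ vertices and unit edges. Join every path vertex to a center $z$ by an edge of length $2k$, and pad with isolated vertices.

The order of a path vertex $u$ begins with its own path, followed by $z$ in position $2k+1$. Every later reachable vertex $v$ has $P(u,v)=\{u,z,v\}$ and is not adjacent to $u$. Hence $v\in\mathcal B(u)$ whenever $v\in\mathcal A(u)$ and $z\notin\mathcal A(u)$.

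The reachable vertices belong to $\mathcal A(u)$ independently, the one in position $i$ with probability $\min\{1,k/i\}$ [6]. In particular, $\Pr[z\notin\mathcal A(u)]>1/2$. The expected number of nonneighbors in $\mathcal B(u)$ is therefore at least
$$\frac12\sum_{i=2k+2}^{n-2k}\frac ki=\Omega(k\log n).$$
Summing over the $\Omega(n)$ path vertices proves the lemma. □
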